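# A Near-Tight Minimax Trade-off Between Group and Worst-Agent Regret in Heterogeneous Federated Block MDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

In federated bandits, $N$ agents with arbitrarily different rewards can split the cost of exploration evenly, so that each has regret $\tilde O(\sqrt{T/N})$ after $T$ rounds. We show that with latent states and rich observations the speedup survives, but in the worst case the even split does not. Each agent faces its own block Markov decision process (MDP) from a known finite class. The benchmark is the policy, in a known finite class, with the best average value. For every $\rho$ between $\max\{1,\sqrt{T/N}\}$ and $\sqrt T$, we give a fully distributed algorithm with expected regret $\tilde O(\rho)$ per agent, whose worst-off agent has expected regret $\tilde O(T/\rho)$. These bounds hide an additive term for the network diameter and a polynomial in the horizon, the numbers of actions and latent states, and the logarithms of $N$, $T$ and the class sizes. The algorithm is not computationally efficient. We then construct a class, with two actions and three latent states, on which this trade-off is optimal up to polylogarithmic factors and the diameter term. On this class, for $N\le T$, guaranteeing linear speedup forces some agent to suffer regret $\tilde\Omega(\sqrt{NT})$. If block structure is weakened to coverability, the worst-case speedup is at most polylogarithmic.

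## 1 INTRODUCTION

Federated learning promises that $N$ agents can learn $N$ times faster than one, even when their data differ. Zhang et al. [2025] established a strong form of this promise for multi-armed bandits. Their agents have unrelated local rewards, talk only to neighbors, and seek the arm with the best average reward. All agents explore the same candidate arms in round-robin order, so every agent pays the same regret, of order $\sqrt{T/N}$ up to logarithms. Those authors stress why the even split matters: a team such as a drone swarm can be limited by its worst member, which they call the cask effect.

This paper asks whether both properties, linear speedup and an even split, persist when actions change the state of the environment. We study block MDPs, the standard model in which a few latent states are seen through rich observations [Du et al., 2019]. Agents may differ in their dynamics, rewards and sensors.

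The difficulty is bias. An agent with $n$ episodes can estimate a policy's local value to accuracy about $n^{-1/2}$, and averaging over agents removes only the random part of this error. In bandits, sample means have no systematic error. With rich observations, a policy may pass through a region that no agent has visited often enough to interpret. Visits by different agents cannot be pooled, because their sensors differ. We show that ruling out such regions requires concentrated exploration by a few agents, and we determine how much.

Table 1: Regret in terms of $N$ and $T$, omitting complexity factors and additive terms. Lower bounds are worst-case over classes.

| Environments | Expected regret per agent | Worst-agent regret | Reference |
|---|---|---|---|
| Bandits, heterogeneous | $\sqrt{T/N}$ | $\sqrt{T/N}$ | Zhang et al. [2025] |
| Block or coverable MDPs, identical | $\sqrt{T/N}$ | $\sqrt{T/N}$ | Theorem 2 |
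| **Block MDPs, heterogeneous** | **any $\rho\in[\max\{1,\sqrt{T/N}\},\sqrt T]$** | **$T/\rho$, tight** | **Theorems 1 and 3** |
| Coverable MDPs, heterogeneous | $\sqrt T$, tight | $\sqrt T$, tight | Theorems 2 and 4 |

**Related works.** Heterogeneous federated bandits were studied by Shi and Shen [2021] and Zhu et al. [2021], and Qiu et al. [2026] give near-optimal rates for the adversarial version. Barnea et al. [2024] bound individual regret for identical agents on a graph.

In federated reinforcement learning, Jin et al. [2022] study the average-value objective and obtain an error that depends on the heterogeneity. The regret bounds of Labbi et al. [2024] for tabular MDPs and Liang et al. [2026] for linear MDPs require the environments to be close. Woo et al. [2026] allow arbitrary rewards with shared transitions, and Zhu et al. [2024] obtain a speedup without bias under gradient domination. For tabular latent MDPs with contexts revealed in hindsight, Kwon et al. [2021] and Zhou et al. [2023] allow arbitrary environments. With $N$ contexts and $NT$ episodes, their bounds give $\sqrt T$ per context, which is no speedup. We know of no earlier linear speedup for arbitrarily heterogeneous block MDPs, and no earlier trade-off of the kind proved here.

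We use several known tools:

- policy elimination [Qiao et al., 2022];
- doubly robust estimation with occupancy ratios [Kallus and Uehara, 2020];
- likelihood-based confidence sets [Zhang, 2006, Liu et al., 2023];
- randomized multilevel estimation [Rhee and Glynn, 2015];
- barycentric spanners [Awerbuch and Kleinberg, 2008].

The lower bounds combine secret sharing [Shamir, 1979] with a combination lock whose state is hidden by the observations, a device used by Dann et al. [2021].

**Contributions.** In Section 3, we give a subroutine that takes any set of policies and returns certified estimates for three quarters of them. The agents run policies from the set itself, except for a few agents chosen by lottery, who audit their own environments.

In Section 4, we prove that the resulting algorithm attains the trade-off in Table 1 for known finite model and policy classes. We also prove a matching lower bound. It holds even when the agents share all data, have the same latent dynamics and optimal policy, and differ only in their sensors. One consequence is that algorithms in which all agents run the same policy lose their speedup in the worst case.

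Section 2 defines the problem. Complete proofs are in the appendices.

## 2 PROBLEM DESCRIPTION

An episode is a sequence $x_1,a_1,\dots,x_H,a_H,x_{H+1}$. There are $K$ actions. The observation $x_h$ lies in a finite set $\mathcal X_h$ of arbitrary size. These sets are disjoint, and $\mathcal X_1$ is a singleton. A *model* $M$ specifies the law $M(\cdot\mid x,a)$ of the next observation.

The return is $\sum_h r(x_h)$, where $r\ge0$ is known and $\sum_h\max_{x\in\mathcal X_h}r(x)\le1$. Unknown random rewards are represented by including them in the next observation. Taking $H=1$ and $\mathcal X_2=\{0,1\}$ gives Bernoulli bandits.

Let $d^{M,\pi}(x)$ be the probability that policy $\pi$ visits $x$ in $M$. We consider two structural conditions.

- $M$ is a *block MDP with $S$ latent states* if each $\mathcal X_h$ is partitioned into at most $S$ blocks, and each block $z$ carries a distribution $o(\cdot\mid z)$ on $z$. The law of the next block depends only on the current block and action, and the next observation is drawn from that block's distribution. Thus $d^{M,\pi}(x)=d^{M,\pi}(z)\,o(x\mid z)$ for $x\in z$. The partition may depend on $M$.
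- $M$ is *$S$-coverable* if $\sum_{x\in\mathcal X_h}\sup_\pi d^{M,\pi}(x)\le S$ for every $h$. This is the state version of the condition of Xie et al. [2023]. A block MDP with $S$ latent states is $S$-coverable.

The agents know a finite model class $\mathcal M$ and a finite class $\Pi$ of deterministic Markov policies. An *instance* is an arbitrary tuple $(M_1,\dots,M_N)\in\mathcal M^N$. Let $V_j(\pi)$ be the expected return of $\pi$ in $M_j$, and put
$$V(\pi)=\frac1N\sum_{j=1}^NV_j(\pi),\qquad V^\star=\max_{\pi\in\Pi}V(\pi).$$

The agents form a connected graph of diameter $D$, and they know $N$, $T$ and $D$. In slot $t\le T$, agent $j$ runs one episode in $M_j$ with a policy $\pi_{j,t}$, which may be randomized, history-dependent and outside $\Pi$. It then exchanges messages of unrestricted size with its neighbors. The first two regrets below follow Zhang et al. [2025].

**Group regret:** $\;R^T=\sum_{t}\sum_j\big(V^\star-V_j(\pi_{j,t})\big)$.

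**Individual regret:** $\;R_j^T=\sum_t\big(V^\star-V(\pi_{j,t})\big)$.

**Worst-agent regret:** $\;R^T_{\max}=\max_jR_j^T$.

The cask effect is measured by $\mathbb E[R_{\max}^T]$. This can be much larger than $\max_j\mathbb E[R_j^T]$, because a lottery makes agents equal in expectation without making their outcomes equal.

**Notation.** Sums over $x$ range over $\mathcal X_1\cup\dots\cup\mathcal X_H$, and $\operatorname{avg}$ is a uniform average. Let $\mathsf h^2(P,Q)=\sum(\sqrt P-\sqrt Q)^2\le2$. We write $\mathsf h^2_\pi(M,M')$ for this quantity applied to the trajectory laws of $\pi$ in $M$ and $M'$. Throughout,
$$L=4\ln(4NT|\mathcal M||\Pi|),\qquad \Lambda=H^5S^4K^2L^7,$$
and $O(\cdot)$ hides only absolute constants.

## 3 ALGORITHM

Running uniformly random policies from a set teaches each agent about most policies in the set. It may teach little about a particular one, such as the optimal policy. Our algorithm identifies the policies whose estimates can be trusted and then repeats the procedure on the others.

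### 3.1 AUDITED POLICY ELIMINATION

The outer loop is successive elimination. The subroutine `CERTIFY`$(\mathcal Q,\eta)$ returns a subset of $\mathcal Q$ and an estimate $\bar Y(\pi)$ for each policy in that subset. All agents obtain the same output.

**Algorithm 1** (parameter $\varepsilon\in[1/T,1]$)

1. Set $\Pi_1=\Pi$.
2. For $s=1,\dots,\lceil\log_2(1/\varepsilon)\rceil$:
   - Set $\eta_s=2^{-s}$ and $\mathcal Q=\Pi_s$.
   - While $\mathcal Q\ne\varnothing$, and at most $\lfloor L\rfloor$ times, call `CERTIFY`$(\mathcal Q,\eta_s)$, store the estimates, and remove the certified policies from $\mathcal Q$. Give any leftover policy the estimate $0$.
   - Set $\Pi_{s+1}=\{\pi\in\Pi_s:\bar Y(\pi)\ge\max_{\sigma\in\Pi_s}\bar Y(\sigma)-2\eta_s\}$.
3. Run the first surviving policy, in a fixed ordering, until slot $T$.

The algorithm stops at slot $T$ even if it is inside a call.

### 3.2 CERTIFIED EVALUATION SUBROUTINE

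Given $\eta$, set
$$v_0=8HSKL,\qquad c_0=160H^4S^3KL^2,\qquad \gamma=\frac{\eta}{60v_0},$$
$$n=\Big\lceil\frac{L}{N\gamma^2}+\frac{16HL^2}{\gamma}\Big\rceil,\qquad u=\frac{L^2c_0}{N\gamma}.$$
The *levels* are $m=1,2,4,\dots,m^*$, where $m^*$ is the least power of two with $m^*\ge c_0/\gamma$. Put $p_m=\min\{1,u/m\}$.

**Donor sets.** Suppose agent $j$ has fitted a model $\hat M_j$. In this model, let $\hat d_j^\pi$ be the occupancy of $\pi$, let $\hat V_j(\pi)$ be its value, and let $\hat U_j^\pi(x)\in[0,1]$ be its expected return from $x$ onward. For $\pi\in\mathcal Q$, define
$$G_j^\pi(x)=\{\sigma\in\mathcal Q:\ \sigma(x)=\pi(x),\ \hat d_j^\sigma(x)\ge\hat d_j^\pi(x)\},\qquad q_j^\pi(x)=\frac{|G_j^\pi(x)|}{|\mathcal Q|}.$$
This set contains $\pi$. Its members are the policies whose visits to $x$ we use to evaluate $\pi$. The *coverage score* is
$$v_j(\pi)=\sum_x\frac{\hat d_j^\pi(x)}{q_j^\pi(x)}.$$

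**Estimator.** An episode run with policy $\sigma$ gives the estimate
$$Y(\pi)=\hat V_j(\pi)+\sum_{h=1}^Hw(\sigma,x_h)\Big[\hat U_j^\pi(x_{h+1})-\sum_{x'}\hat M_j(x'\mid x_h,a_h)\hat U_j^\pi(x')\Big],\tag{1}$$
where $x'$ ranges over $\mathcal X_{h+1}$ and, with $0/0=0$,
$$w(\sigma,x)=\frac{\mathbb 1\{\sigma\in G_j^\pi(x)\}}{\max\{q_j^\pi(x),\gamma\}}\cdot\frac{\hat d_j^\pi(x)}{\hat d_j^\sigma(x)}.$$
Its bias will be controlled by $b_j(\pi)=\operatorname{dist}_j^\pi(M_j,\hat M_j)^2$, where
$$\operatorname{dist}_j^\pi(M,M')^2=\mathsf h_\pi^2(M,M')+\sum_x\operatorname*{avg}_{\sigma\in G_j^\pi(x)}\Big(\sqrt{d^{M,\sigma}(x)}-\sqrt{d^{M',\sigma}(x)}\Big)^2.\tag{2}$$
For fixed donor sets, $\operatorname{dist}_j^\pi$ is a Euclidean distance between vectors attached to the models, so it satisfies the triangle inequality.

**Audit.** The quantity $b_j(\pi)$ is unknown. An agent can approximate it by building a second model through the following exploration, which ignores regret.

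**Algorithm 2** (`AUDIT`, run by one agent). Set $\mathcal C_1=\mathcal M$. In episode $i=1,2,\dots$:

1. Choose $\pi_i\in\Pi$ attaining $\omega_i=\max_{\pi\in\Pi}\max_{M',M''\in\mathcal C_i}\mathsf h_\pi^2(M',M'')$.
2. Draw $h\in\{1,\dots,H\}$ uniformly. Run $\pi_i$ with its $h$-th action replaced by a uniform action, and record $(x_h,a_h,x_{h+1})$.
3. Let $\ell_i(M')$ be the sum of $\ln M'(x_{h+1}\mid x_h,a_h)$ over the records so far. Set $\mathcal C_{i+1}=\{M'\in\mathcal C_i:\ell_i(M')\ge\max_{\mathcal C_i}\ell_i-L\}$, and output some $M^{(i)}\in\mathcal C_{i+1}$.

**Algorithm 3** (`CERTIFY`$(\mathcal Q,\eta)$, for agent $j$)

1. *Fit.* Run $n$ episodes with independent uniform policies from $\mathcal Q$. Let $\hat M_j$ maximize their likelihood over $\mathcal M$.
2. *Estimate.* Run $n$ more such episodes. Let $Y_j(\pi)$ be the average of (1) over them.
3. *Audit.* Draw $\zeta_j$ uniformly from $[0,1]$. Let $m_j$ be the largest level with $\zeta_j\le p_m$, or $0$ if there is none. Run `AUDIT` for $m_j$ episodes, then run the first policy of $\mathcal Q$ for $m^*-m_j$ episodes. Compute
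$$\hat b_j(\pi)=\sum_{\text{levels }m\le m_j}\frac{c_0}{m\,p_m}\,\mathbb 1\Big\{\operatorname{dist}_j^\pi(\hat M_j,M_j^{(m)})>2\sqrt{c_0/m}\Big\}.$$
4. *Share.* Flood $Y_j,v_j,\hat b_j$ for $D$ slots while running the first policy of $\mathcal Q$. Let $\bar Y,\bar v,\hat b$ be their averages over agents.
5. Certify each $\pi\in\mathcal Q$ with $\bar v(\pi)\le v_0$ and $\hat b(\pi)\le5\gamma$.

## 4 REGRET ANALYSIS

The upper bound rests on the following guarantee.

**Lemma 1.** *Suppose $\mathcal M$ consists of block MDPs with $S$ latent states. Fix a nonempty $\mathcal Q\subseteq\Pi$ and $\eta\in(0,1]$ with $m^*\le T$. With probability at least $1-T^{-2}$, `CERTIFY` certifies at least $\frac34|\mathcal Q|$ policies, and every certified policy satisfies $|\bar Y(\pi)-V(\pi)|\le\eta$.*

**Proof Sketch of Lemma 1.** A ranking argument shows that most policies have small average scores $v_j$ and $b_j$. Apart from a truncation term, the bias of (1) is proportional to the *squared* model error $b_j$. Since $b_j\ge0$, its average needs to be estimated only up to a constant factor and an additive $O(\gamma)$. This takes about $1/\eta$ audit episodes in total, although they must be concentrated on few agents. See Appendices B.1–B.4.

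### 4.1 UPPER BOUNDS

**Theorem 1** (Heterogeneous block MDPs). *Suppose $\mathcal M$ consists of block MDPs with $S$ latent states. For every $\varepsilon\in[1/T,1]$ and every instance, Algorithm 1 satisfies:*

*(i) Individual and group regret:*
$$\max_j\mathbb E[R_j^T],\ \ \frac{\mathbb E[R^T]}N\ \le\ O\Big(\varepsilon T+\frac{\Lambda}{N\varepsilon}+\Lambda+DL\Big).$$

*(ii) Worst-agent regret:*
$$\mathbb E[R_{\max}^T]\le O\Big(\varepsilon T+\frac\Lambda\varepsilon+DL\Big).$$

Taking $\varepsilon=\rho/T$ gives the trade-off.

**Corollary 1.** *Under the conditions of Theorem 1, let $\max\{1,\sqrt{T/N}\}\le\rho\le\sqrt T$. Then the regrets in (i) can be made $O(\Lambda\rho+DL)$ while $\mathbb E[R_{\max}^T]\le O(\Lambda T/\rho+DL)$.*

Without audits, the same scheme gives two points of comparison.

**Theorem 2** (Coverable MDPs). *Suppose $\mathcal M$ consists of $S$-coverable models. Put $N'=N$ if the agents are known to have identical models, and $N'=1$ otherwise. There is an algorithm with*
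$$\mathbb E[R_{\max}^T],\ \ \frac{\mathbb E[R^T]}N\ \le\ O\Big(H^2SKL^3\sqrt{T/N'}+(D+1)L\Big).$$

### 4.2 LOWER BOUNDS

The lower bounds hold for all algorithms, even if all data are shared after every slot.

**Theorem 3** (The trade-off is necessary). *For all $N\ge1$ and $T\ge4096$, there are a class $\mathcal M$ of block MDPs and a policy class $\Pi$ with*
$$K=2,\quad S=3,\quad H=O(\ln NT),\quad \ln|\mathcal M|+\ln|\Pi|=O(\ln^3NT),$$
*such that the following hold for every algorithm. Let $\mathcal R$ denote either $\mathbb E[R^T]/N$ or $\mathbb E[R_j^T]$ for a fixed agent $j$.*

*(i) Some instance has $\mathcal R\ge\frac1{32}\sqrt{T/N}$.*

*(ii) If $1\le\rho\le\sqrt T$ and $\mathcal R\le\rho$ on every instance, then some instance has*
$$\mathbb E[R_{\max}^T]\ge\frac{T}{512\rho}-\frac{\ln N}4.$$

**Proof Sketch of Theorem 3.** A costly action leads to a combination lock. On a secret set of contexts of mass $p\approx\rho/T$, the lock can be opened for a reward. Each attempt on such a context reveals points on polynomials private to that agent. These points look random until the same agent has collected enough of them. So either one agent makes about $1/p$ costly attempts, or every agent forgoes about $pT$. See Appendices B.7 and B.8.

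**Corollary 2.** *On the class of Theorem 3, every algorithm has $\mathbb E[R_{\max}^T]\ge\sqrt T/23-\frac14\ln N$ on some instance. If all agents run the same policy in each slot, this bound holds for every agent's expected individual regret.*

*Proof.* Take $\rho=\sqrt T/23$. Either $\mathbb E[R_1^T]>\rho$ on some instance, or Theorem 3(ii) applies. When all agents run the same policy, $R_j^T=R^T_{\max}$ for all $j$. ∎

**Theorem 4** (Coverability gives no speedup). *For all $N\ge1$ and $T\ge64$, there are a class $\mathcal M$ of $3$-coverable models and a policy class $\Pi$, with $K$, $H$, $|\mathcal M|$ and $|\Pi|$ bounded as in Theorem 3, on which every algorithm has $\mathcal R\ge\sqrt T/6$ on some instance. This holds for either meaning of $\mathcal R$.*

**Remark 1.** On the classes of Theorems 3 and 4, the factors $H$, $L$ and $\Lambda$ are polylogarithmic in $NT$. Hence Corollary 1 and Theorem 2 with $N'=1$ are tight there, up to such factors and the diameter term.

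**Remark 2.** Let $N\le T$. On the class of Theorem 3, guaranteeing linear speedup forces worst-agent regret $\tilde\Omega(\sqrt{NT})$. This is the order of the whole group's regret. A lone learner in any model of the class has regret $\tilde O(\sqrt T)$, by Theorem 2. The instance witnessing (ii) has identical agents, so the loss is incurred in the agent's own rewards. The agents pay it because they cannot rule out heterogeneity.

## 5 CONCLUSION

For heterogeneous federated block MDPs with known finite model and policy classes, linear speedup is achievable. In the worst case, however, the product of per-agent regret and worst-agent regret is of order $T$ along the optimal trade-off, up to the factors stated above. The even split available in bandits and for identical agents is therefore lost.

Our results are statistical. The algorithms enumerate the classes, and the polynomial $\Lambda$ is not optimized. It remains open whether the upper bound extends to low-rank MDPs, or to the setting in which only a class of partitions is known.

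# Supplementary Material

## A APPENDIX / PRELIMINARIES

For two models, write $e(x,a)=\mathsf h^2\big(M(\cdot\mid x,a),M'(\cdot\mid x,a)\big)$. Total variation distance is at most $\mathsf h$, and taking marginals does not increase $\mathsf h$.

**Lemma 2.** *For $\pi\in\Pi$, put $e^\pi=\sum_xd^{M,\pi}(x)e(x,\pi(x))$.*

*(a) $\mathsf h_\pi^2(M,M')\le He^\pi$.*

*(b) $e^\pi\le4H\,\mathsf h_\pi^2(M,M')$.*

*(c) If $\alpha,\beta\ge0$ and $|\xi|\le1$, then $|\alpha-\beta||\xi|\le\beta\xi^2+2(\sqrt\alpha-\sqrt\beta)^2$.*

*Proof.* Let $e_h^\pi$ be the contribution of layer $h$ to $e^\pi$.

(a) Consider the trajectory laws that use $M$ for the first $h$ transitions and $M'$ afterwards. Consecutive laws have squared distance $e_h^\pi$. Apply the triangle and Cauchy–Schwarz inequalities.

(b) The laws $d^{M,\pi}\otimes M$ and $d^{M,\pi}\otimes M'$ of $(x_h,x_{h+1})$ are at distance $\sqrt{e_h^\pi}$. Each is within $\mathsf h_\pi(M,M')$ of $d^{M',\pi}\otimes M'$.

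(c) With $\delta=|\sqrt\alpha-\sqrt\beta|$, use $|\alpha-\beta|\le2\sqrt\beta\,\delta+\delta^2$ and $2\sqrt\beta\,\delta|\xi|\le\beta\xi^2+\delta^2$. ∎

**Lemma 3.** *Suppose inputs $\iota_i$ are generated sequentially, and the output $y_i$ has law $P^M(\cdot\mid\iota_i)$ given $\iota_i$ and the past. Let $\ell_t(M')=\sum_{i\le t}\ln P^{M'}(y_i\mid\iota_i)$. With probability at least $1-|\mathcal M|e^{-L/2}$, for all $t$ and all $M'\in\mathcal M$,*
$$\sum_{i\le t}\mathbb E_{i-1}\,\mathsf h^2\big(P^M(\cdot\mid\iota_i),P^{M'}(\cdot\mid\iota_i)\big)\le\ell_t(M)-\ell_t(M')+L.$$
*Here $\mathbb E_{i-1}$ conditions on the history before $\iota_i$ is drawn.*

*Proof.* Call the left side $A_t$. Since $\sum\sqrt{PQ}=1-\mathsf h^2(P,Q)/2$, the process $\exp\big(\frac12[\ell_t(M')-\ell_t(M)+A_t]\big)$ is a nonnegative supermartingale starting at $1$. Apply Ville's inequality and a union bound over $M'$. ∎

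We also use the Bernstein and Chernoff inequalities in the following forms.

**Lemma 4.** *Let $W$ be a sum of independent variables. Each statement holds with probability at least $1-2e^{-L}$.*

*(a) If each summand is within $B$ of its mean, then $|W-\mathbb EW|\le\sqrt{2L\operatorname{Var}W}+\frac23BL$.*

*(b) If each summand lies in $[0,B]$, then $\frac12\mathbb EW-BL\le W\le2\mathbb EW+BL$.*

## B APPENDIX / DEFERRED PROOFS

### B.1 ACCURACY OF AN AUDIT

**Lemma 5.** *Run `AUDIT` in a block MDP $M\in\mathcal M$. With probability at least $1-|\mathcal M|e^{-L/2}$, for all $m\le T$,*
$$\max_{\pi\in\Pi}\mathsf h_\pi^2(M,M^{(m)})\le\frac{32H^3SKL^2}m.$$

*Proof.* Apply Lemma 3 to the recorded transitions, and work on its event. Then $\ell_i(M')\le\ell_i(M)+L$ for all $M'$, so $M\in\mathcal C_i$ for all $i$.

Let $z$ range over the at most $HS$ blocks of $M$ in layers $1,\dots,H$. Write $d_i(z)=d^{M,\pi_i}(z)$ and $n_i(z)=\sum_{i'<i}d_{i'}(z)$. For $M'\in\mathcal C_i$, let $\bar e(z)\le2$ be the mean of $e(x,a)$ for $x\sim o(\cdot\mid z)$ and uniform $a$. Lemma 3 and the definition of $\mathcal C_i$ give
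$$\frac1H\sum_zn_i(z)\bar e(z)\le2L,\qquad\text{so}\qquad\bar e(z)\le\frac{4HL}{1+n_i(z)}.$$
By Lemma 2(a), $\mathsf h^2_{\pi_i}(M,M')\le HK\sum_zd_i(z)\bar e(z)$. The triangle inequality through $M$ now gives
$$\omega_i\le16H^2KL\sum_z\frac{d_i(z)}{1+n_i(z)}.$$
Since $y\le2\ln(1+y)$ on $[0,1]$, telescoping gives $\sum_{i\le m}d_i(z)/(1+n_i(z))\le2\ln(1+m)\le2L$.

The sets $\mathcal C_i$ are nested, so $\omega_i$ is nonincreasing. Hence $m\,\omega_{m+1}\le32H^3SKL^2$. Both $M$ and $M^{(m)}$ lie in $\mathcal C_{m+1}$, which proves the claim. ∎

### B.2 PROPERTIES OF THE DONOR SETS

In this subsection and the next, we fix an agent and drop the index $j$.

**Lemma 6.** *For any nonempty $\mathcal Q\subseteq\Pi$ and any fitted model $\hat M$:*

*(a) If $\hat M$ is $S$-coverable, then $\operatorname{avg}_{\pi\in\mathcal Q}v(\pi)\le HSKL$.*

*(b) For all models $M,M'$, $\operatorname{avg}_{\pi\in\mathcal Q}\operatorname{dist}^\pi(M,M')^2\le2HL\operatorname{avg}_{\sigma\in\mathcal Q}\mathsf h_\sigma^2(M,M')$.*

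*(c) If $M,M'$ are block MDPs with $S$ latent states, then $\operatorname{dist}^\pi(M,M')^2\le5HS^2\max_{\sigma\in\Pi}\mathsf h_\sigma^2(M,M')$ for all $\pi\in\mathcal Q$.*

*Proof.* Fix $x$ and an action $a$. Sort the policies in $\mathcal Q$ with $\pi(x)=a$ by decreasing $\hat d^\pi(x)$. The $i$-th has at least $i$ donors, so
$$\sum_{\pi\in\mathcal Q:\,\pi(x)=a}\frac1{|G^\pi(x)|}\le1+\ln|\Pi|\le L.\tag{3}$$

(a) By (3), $\operatorname{avg}_\pi1/q^\pi(x)\le KL$. Also $\sum_x\max_\pi\hat d^\pi(x)\le HS$.

(b) Put $\delta_\sigma=\sqrt{d^{M,\sigma}}-\sqrt{d^{M',\sigma}}$. Every donor $\sigma$ of $\pi$ at $x$ has $\sigma(x)=\pi(x)$. Exchanging the sums over $\pi$ and $\sigma$ and using (3), the average of the second term of (2) is at most
$$L\operatorname*{avg}_{\sigma\in\mathcal Q}\sum_x\delta_\sigma(x)^2\le HL\operatorname*{avg}_{\sigma\in\mathcal Q}\mathsf h_\sigma^2(M,M').$$

(c) Fix a layer. Blocks are disjoint, so on this layer $\sqrt{d^{M,\sigma}}=\sum_z\sqrt{d^{M,\sigma}(z)}\sqrt{o(\cdot\mid z)}$, and likewise for $M'$. Thus the vectors $\delta_\sigma$, $\sigma\in\Pi$, span a space of dimension at most $2S$.

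Choose a basis $\delta_{\sigma_1},\delta_{\sigma_2},\dots$ among them with the largest absolute determinant. By Cramer's rule, every $\delta_\sigma$ has coefficients in $[-1,1]$ in this basis. Hence $\max_\sigma\delta_\sigma(x)^2\le2S\sum_i\delta_{\sigma_i}(x)^2$. The sum of this over the layer is at most $4S^2\max_\sigma\mathsf h_\sigma^2(M,M')$. Sum over layers and add the first term of (2). ∎

### B.3 BIAS AND VARIANCE

**Lemma 7.** *Condition on $\hat M$, and run one episode in the true model $M$ with $\sigma$ uniform on $\mathcal Q$. For every $\pi\in\mathcal Q$,*
$$|\mathbb EY(\pi)-V^M(\pi)|\le10Hb(\pi)+\gamma v(\pi),\qquad\operatorname{Var}Y(\pi)\le2H\Big(v(\pi)+\frac{b(\pi)}\gamma\Big),$$
*where $V^M(\pi)$ is the value in $M$. Moreover, $|Y(\pi)-\hat V(\pi)|\le H/\gamma$.*

*Proof.* The last claim holds because $0\le w\le1/\gamma$ and each bracket in (1) lies in $[-1,1]$.

Write $d^\sigma=d^{M,\sigma}$, $\delta_\sigma=\sqrt{d^\sigma}-\sqrt{\hat d^\sigma}$ and $\mathsf h_\pi^2=\mathsf h_\pi^2(M,\hat M)$. Define
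$$\xi(x)=\sum_{x'}(M-\hat M)(x'\mid x,\pi(x))\,\hat U^\pi(x').$$
Then $|\xi|\le1$ and $\xi(x)^2\le e(x,\pi(x))$. Lemma 2(b), with $\hat M$ as the first model, gives $\sum_x\hat d^\pi(x)\xi(x)^2\le4H\mathsf h_\pi^2$. Telescoping the Bellman equation of $\hat M$ along a trajectory of $M$ gives
$$V^M(\pi)-\hat V(\pi)=\sum_xd^\pi(x)\xi(x).\tag{4}$$

For $\sigma\in G^\pi(x)$, put $\alpha_\sigma(x)=d^\sigma(x)\cdot\hat d^\pi(x)/\hat d^\sigma(x)$. Because $\hat d^\pi(x)\le\hat d^\sigma(x)$,
$$\Big(\sqrt{\alpha_\sigma(x)}-\sqrt{\hat d^\pi(x)}\Big)^2=\frac{\hat d^\pi(x)}{\hat d^\sigma(x)}\,\delta_\sigma(x)^2\le\delta_\sigma(x)^2.\tag{5}$$
Let $\theta=q^\pi/\max\{q^\pi,\gamma\}$, so that $0\le1-\theta\le\gamma/q^\pi$. Below, averages are over $\sigma\in G^\pi(x)$ and the argument $x$ is suppressed.

Given that a donor visits $x$, the bracket in (1) has mean $\xi(x)$. Hence $\mathbb EY(\pi)=\hat V(\pi)+\sum_x\xi\,\theta\operatorname{avg}\alpha_\sigma$. Subtracting (4),
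$$\mathbb EY(\pi)-V^M(\pi)=\sum_x\xi\Big[\theta\operatorname{avg}(\alpha_\sigma-\hat d^\pi)+(\hat d^\pi-d^\pi)-(1-\theta)\hat d^\pi\Big].$$
Apply Lemma 2(c) with $\beta=\hat d^\pi$ to the first two terms, and use (5). The absolute bias is at most
$$2\sum_x\hat d^\pi\xi^2+2\sum_x\operatorname{avg}\delta_\sigma^2+2\sum_x\delta_\pi^2+\gamma v(\pi)\le10H\mathsf h_\pi^2+2\sum_x\operatorname{avg}\delta_\sigma^2+\gamma v(\pi).$$
This is at most $10Hb(\pi)+\gamma v(\pi)$.

For the variance, Cauchy–Schwarz gives $\mathbb E(Y(\pi)-\hat V(\pi))^2\le H\sum_h\mathbb E\,w(\sigma,x_h)^2$. Using $\hat d^\pi/\hat d^\sigma\le1$ and then (5),
$$\sum_h\mathbb E\,w(\sigma,x_h)^2\le\sum_x\frac{\operatorname{avg}\alpha_\sigma}{\max\{q^\pi,\gamma\}}\le\sum_x\frac{2\hat d^\pi+2\operatorname{avg}\delta_\sigma^2}{\max\{q^\pi,\gamma\}}\le2v(\pi)+\frac{2b(\pi)}\gamma.\qquad∎$$

### B.4 PROOF OF LEMMA 1

Let $\bar b=\frac1N\sum_jb_j$.

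**Step 1: Most policies have small scores.** Apply Lemma 3 to the fitting episodes, with policies as inputs and trajectories as outputs. With probability at least $1-N|\mathcal M|e^{-L/2}$, every agent has
$$\operatorname*{avg}_{\sigma\in\mathcal Q}\mathsf h_\sigma^2(M_j,\hat M_j)\le L/n.$$
Lemma 6 then gives $\operatorname{avg}_\pi\bar b(\pi)\le2HL^2/n\le\gamma/8$ and $\operatorname{avg}_\pi\bar v(\pi)\le v_0/8$. By Markov's inequality, at least three quarters of $\mathcal Q$ satisfy both $\bar b\le\gamma$ and $\bar v\le v_0$.

**Step 2: The audits estimate $\bar b$.** For the analysis, extend every audit to $m^*$ episodes, independently of the variables $\zeta_j$. By Lemmas 5 and 6(c), with probability at least $1-N|\mathcal M|e^{-L/2}$,
$$\operatorname{dist}_j^\pi(M_j,M_j^{(m)})\le\sqrt{c_0/m}\qquad\text{for all }j,\ \pi\text{ and levels }m.$$

Fix $\pi$, and let $I_{j,m}$ be the indicator in the definition of $\hat b_j(\pi)$. By the triangle inequality, $I_{j,m}=1$ implies $b_j>c_0/m$, and $b_j>9c_0/m$ implies $I_{j,m}=1$. Put $s_j=\sum_mc_0I_{j,m}/m$, summed over all levels. We claim that
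$$s_j\le2b_j\qquad\text{and}\qquad b_j\le18s_j+9\gamma.\tag{6}$$
The first bound is a geometric sum. For the second, suppose $b_j>9\gamma\ge9c_0/m^*$, and let $m$ be the smallest level with $b_j>9c_0/m$. Lemma 6(c) gives $b_j\le10HS^2\le9c_0$, so $m\ge2$. By minimality, $b_j\le18c_0/m\le18s_j$.

Now condition on the fits and the extended audits. The variables $\hat b_j(\pi)$ are independent with means $s_j$, because $\mathbb P(m_j\ge m)=p_m$. Levels with $p_m=1$ contribute a nonnegative constant. There are at most $L$ other levels, and together they contribute a value in $[0,Lc_0/u]=[0,N\gamma/L]$.

Lemma 4(b) therefore gives $\frac12\bar s-\gamma\le\hat b\le2\bar s+\gamma$, where $\bar s$ is the average of the $s_j$. Combining this with (6), with probability at least $1-2|\Pi|e^{-L}$ every $\pi\in\mathcal Q$ satisfies
$$\hat b(\pi)\le4\bar b(\pi)+\gamma,\qquad\bar b(\pi)\le36\hat b(\pi)+45\gamma.$$
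So all the policies found in Step 1 are certified, and every certified policy has $\bar b\le225\gamma$.

**Step 3: Certified estimates are accurate.** Given the fits, the $Nn\ge L/\gamma^2$ estimation episodes are independent. By Lemmas 7 and 4(a), with probability at least $1-2|\Pi|e^{-L}$, every $\pi\in\mathcal Q$ satisfies
$$|\bar Y-V|\le10H\bar b+\gamma\bar v+2\gamma\sqrt{H(\bar v+\bar b/\gamma)}+2H\gamma.$$
Since $v_0\ge40H$, for a certified policy the right side is at most
$$\gamma\big(2252H+v_0+2\sqrt{H(v_0+225)}\big)\le60v_0\gamma=\eta.$$

The total failure probability is at most $2N|\mathcal M|e^{-L/2}+4|\Pi|e^{-L}\le T^{-2}$. ∎

### B.5 PROOF OF THEOREM 1

Let $\Delta_t$ be the largest gap $V^\star-V(\pi)$ in the candidate set in force at slot $t$. Let $A_j$ be the number of slots in which agent $j$ audits. Outside audits, agents run candidate policies, so
$$R_j^T\le\sum_t\Delta_t+A_j.\tag{7}$$
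In each slot, all agents who are not auditing draw from the same distribution over candidates. If the auditors also did so, the conditional expectation of the total return would be at least $N(V^\star-\Delta_t)$. Each auditor lowers it by at most one. Hence
$$\mathbb E[R^T]\le N\,\mathbb E\sum_t\Delta_t+\sum_j\mathbb EA_j.\tag{8}$$

**Step 1: Bound the gaps.** At most $T$ calls finish, and each of them has $m^*\le T$. With probability at least $1-1/T$, all of them satisfy the conclusion of Lemma 1.

On this event, each call shrinks $\mathcal Q$ by a factor of at least four. So $\lfloor L\rfloor$ calls evaluate all of $\Pi_s$ to accuracy $\eta_s$. An optimal policy survives, and every policy in $\Pi_{s+1}$ has gap at most $4\eta_s$. Thus $\Delta_t\le8\eta_s$ during phase $s$, and $\Delta_t\le4\varepsilon$ after the last phase.

A call lasts
$$2n+m^*+D=O\Big(\frac\Lambda{L^4}\Big)\Big(\frac1{N\eta^2}+\frac1\eta\Big)+D$$
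slots. There are at most $L$ phases with at most $L$ calls each. Also $\sum_s1/\eta_s\le4/\varepsilon$ and $\sum_s\eta_s\le1$. The failure event contributes at most one in expectation, so
$$\mathbb E\sum_t\Delta_t\le O\Big(\varepsilon T+\frac\Lambda{N\varepsilon}+\Lambda+DL\Big).$$

**Step 2: Bound the audits.** In one call,
$$\mathbb E\min\{m_j,T\}\le\sum_{\text{levels }m<2T}m\,p_m\le Lu=O\Big(\frac\Lambda{LN\eta}\Big).$$
Summing over calls gives $\mathbb EA_j\le O(\Lambda/(N\varepsilon))$. Also $m_j\le m^*$ always, so $\max_jA_j\le O(\Lambda/\varepsilon)$ deterministically. Substituting in (7) and (8) proves both parts. ∎

### B.6 PROOF OF THEOREM 2

Modify `CERTIFY` as follows. Run only the fitting step, with $n=\lceil4Hv_0L/(N'\eta^2)\rceil$, and then share for $D$ slots. Agents known to be identical share their episodes and fit one common model. Estimate $V(\pi)$ by $\frac1N\sum_j\hat V_j(\pi)$, and certify $\pi$ if $\bar v(\pi)\le v_0$.

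By Lemma 6(a), at least $7/8$ of $\mathcal Q$ is certified. By Lemma 3, with probability at least $1-T^{-2}$, every agent has $\operatorname{avg}_\sigma\mathsf h_\sigma^2(M_j,\hat M_j)\le L/(N'n)$. The definition of the donor sets gives
$$\hat d_j^\pi(x)\,q_j^\pi(x)\,e(x,\pi(x))\le\operatorname*{avg}_{\sigma\in\mathcal Q}\hat d_j^\sigma(x)\,e(x,\sigma(x)).$$
Use (4) with the two models exchanged, then Cauchy–Schwarz and Lemma 2(b):
$$|\hat V_j(\pi)-V_j(\pi)|\le\sum_x\hat d_j^\pi(x)\sqrt{e(x,\pi(x))}\le\sqrt{v_j(\pi)\,\frac{4HL}{N'n}}.$$
By Jensen's inequality, every certified estimate has error at most $\eta$.

The proof of Theorem 1 now applies with $A_j=0$. It bounds both regrets by
$$O\Big(\varepsilon T+\frac{H^2SKL^3}{N'\varepsilon}+(D+1)L\Big).$$
Take $\varepsilon=\max\{1/T,1/\sqrt{N'T}\}$. ∎

### B.7 A LOCK WITH PRIVATE OBSERVATIONS

Put $k=\lceil\log_2(16N)\rceil+20$ and $\ell=\lceil\log_2(16NT)\rceil$. Let $\mathbb F$ be a field whose size $F$ is the least power of two with $F\ge16(\ell+1)N^2T^2$. All polynomials below are over $\mathbb F$ and have degree at most $k$. A uniformly random one takes independent uniform values at any $k+1$ distinct points.

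**The lock.** A *lock* has a key $\kappa\in\{0,1\}^\ell$ and polynomials $g_1,\dots,g_\ell$. An episode inside it is *live* or *dead*.

- At step $i$, a live episode observes a uniform point on the graph of $g_i$. A dead episode observes a uniform point of $\mathbb F^2$ off this graph.
- An episode is live after step $i$ exactly when it was live and played action $\kappa_i$.
- After $\ell$ steps, the final observation is a reward: $1$ if the episode is live and $0$ otherwise.

A *blank lock* shows uniform points of $\mathbb F^2$ and pays $0$. No model below pays any reward before the final observation.

**Entering the lock.** Both constructions begin each episode by showing a uniform *context* $y\in\mathbb F$. A procedure that is the same in all models then determines whether the episode *enters* the lock. An entering episode has a set $E\subseteq\mathbb F$ of size $pF$, determined by its trajectory so far. For a secret polynomial $f$, the episode starts live exactly when $f(y)\in E$. We call this a *hit*.

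**Two distributions.** Draw $f$ and $\kappa$ independently and uniformly.

- Under $\mathbb P_1$, all agents use $f$ and $\kappa$, and agent $j$ has its own independent uniform polynomials $g_{j,1},\dots,g_{j,\ell}$.
- Under $\mathbb P_0$, all agents have blank locks.

Let $\tau$ be the full transcript, including the algorithm's random seeds. Under $\mathbb P_0$ it is independent of $(f,\kappa)$, and hits are still defined by $f(y)\in E$. Let $n_j$ be the number of times agent $j$ enters.

A *collision* occurs if two episodes have the same context, or the same first coordinate at the same lock step. Under $\mathbb P_0$ this has probability at most $(\ell+1)(NT)^2/F\le1/16$. Define two events:

- $\mathcal E_m$: there is no collision, and $n_j\le m$ for all $j$.
- $\mathcal W$: there is no collision, every agent has fewer than $k$ hits, and no episode plays the whole key.

**Lemma 8.** *(a) For every nonnegative function $Z$ of $(f,\kappa,\tau)$, we have $\mathbb E_1Z\ge\frac{15}{16}\mathbb E_0[Z\,\mathbb 1_{\mathcal W}]$.*

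*(b) If $mp\le k/(2\mathrm e)$ and $\tau\in\mathcal E_m$, then $\mathbb P_0(\mathcal W\mid\tau)\ge7/8$. This remains true after also conditioning on the value of $f$ at the context of one episode that does not enter.*

*Proof.* (a) Fix $(f,\kappa,\tau)$ in $\mathcal W$ and in the support of $\mathbb P_0$. This determines which lock observations are live. No episode plays the key, so every lock pays $0$ under both distributions. The two likelihoods therefore differ only in the lock observations.

Fix an agent $j$ and a lock step $i$. There are $s<k$ live observations and at most $T$ dead ones, all with distinct first coordinates. A live observation has likelihood ratio $F$ if it lies on the graph of $g_{j,i}$. A dead observation has ratio at least $1$ if it lies off that graph.

All $s$ live observations lie on the graph with probability $F^{-s}$. Given this, each dead one lies on it with probability $1/F$. So the ratio, averaged over $g_{j,i}$, is at least $1-T/F$. The polynomials are independent, so the total ratio is at least $1-N\ell T/F\ge15/16$.

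(b) Even after the extra conditioning, the values of $f$ at the entering contexts are $k$-wise independent and uniform. Some agent has $k$ hits with probability at most
$$N\binom mkp^k\le N(\mathrm e\,mp/k)^k\le N2^{-k}\le\tfrac1{16}.$$
Some episode plays the key with probability at most $NT2^{-\ell}\le1/16$. ∎

### B.8 PROOF OF THEOREM 3

**The class.** After seeing $y$, the agent chooses to *stay* or to *enter*. Staying passes through one dedicated observation in each later layer and ends with a Bernoulli$(1/2)$ reward.

For each $p\in\{1/2,1/4,\dots\}$ with $p\ge1/T$, fix a set $E_p\subseteq\mathbb F$ of size $pF$. In a model with parameter $p$, every entering episode uses $E=E_p$. The class $\mathcal M$ contains:

- the models given by all choices of $p,f,\kappa,g_1,\dots,g_\ell$;
- the model with a blank lock;
- two models $M_\pm$ whose blank lock instead pays Bernoulli$(1/2\pm\Delta)$, where $\Delta=1/(8\sqrt{NT})$.

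The class $\Pi$ contains, for each $(p,f,\kappa)$, the policy that enters exactly when $f(y)\in E_p$ and then plays $\kappa$. Constant polynomials give policies that always stay and policies that always enter.

The context layer has at most two blocks. Each lock layer has at most three: staying, live and dead. The horizon is $\ell+2$, and $\ln|\mathcal M|+\ln|\Pi|=O(\ell k\ln F)=O(\ln^3NT)$.

**Part (i).** Compare the instance in which all agents have $M_+$ with the one in which all have $M_-$. The divergence between the two transcript laws is at most $18\Delta^2NT<1/2$. By Pinsker's inequality, their total variation distance is at most $1/2$.

Hence, for every agent and slot, $\mathbb P_+(\text{stay})+\mathbb P_-(\text{enter})\ge1/2$. Each of these choices costs $\Delta$. Averaged over the two instances, every agent has regret at least $\Delta T/4=\frac1{32}\sqrt{T/N}$. Local and global values coincide on these instances, so this covers both meanings of $\mathcal R$.

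**Part (ii), Step 1: Some agent enters often.** Choose the power of two $p$ with $16\rho/T\le p<32\rho/T$. Then $1/T\le p\le1/2$. Put $m=1/(2p)$, so that $T/(64\rho)<m\le T/2$.

Let $Z_j$ count the episodes in which agent $j$ stays although $f(y)\in E_p$. In every model drawn under $\mathbb P_1$, the best possible expected return given $y$ is $1$ if $f(y)\in E_p$ and $1/2$ otherwise. The policy indexed by $(p,f,\kappa)$ attains it.

So in every agent's model, any policy loses at least half of its probability of staying on a context with $f(y)\in E_p$. That probability is the same in all these models. Therefore
$$\mathbb E_1R_j^T\ge\tfrac12\mathbb E_1Z_j,\qquad\mathbb E_1R^T\ge\tfrac12\sum_j\mathbb E_1Z_j.$$

On $\mathcal E_m$, agent $j$ stays at least $T/2$ times. Under $\mathbb P_0$ and given $\tau$, each of these contexts has $f(y)\in E_p$ with probability $p$. Both parts of Lemma 8 give
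$$\mathbb E_1Z_j\ge\frac{15}{16}\cdot\frac78\cdot\frac{pT}2\,\mathbb P_0(\mathcal E_m)\ge\frac25\,pT\,\mathbb P_0(\mathcal E_m).$$
Since $\mathcal R\le\rho$ on every instance and $pT\ge16\rho$, we get $\mathbb P_0(\mathcal E_m)\le5/16$. Collisions have probability at most $1/16$, so $\mathbb P_0(\max_jn_j>m)\ge1/2$. Hence $\mathbb E_0\max_jn_j\ge m/2$.

**Part (ii), Step 2: That agent has large regret.** Consider the instance with blank locks. Let $\nu_j$ be the sum over slots of the probability that $\pi_{j,t}$ enters. Then $R_j^T=\nu_j/2$.

A Bernoulli variable $I$ of mean $q$ has $\mathbb E\exp(I-2q)\le1$. Iterating over slots gives $\mathbb E_0\exp(n_j-2\nu_j)\le1$. By Jensen's inequality, $\mathbb E_0\max_j(n_j-2\nu_j)\le\ln N$. Therefore
$$\mathbb E_0R_{\max}^T\ge\frac14\Big(\frac m2-\ln N\Big)\ge\frac T{512\rho}-\frac{\ln N}4.\qquad∎$$

### B.9 PROOF OF THEOREM 4

**The class.** Choose $p=2^{-b}$ with $1/(2\sqrt T)<p\le1/\sqrt T$. Partition $\mathbb F$ into equal parts $E_s$, indexed by $s\in\{0,1\}^b$.

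After seeing $y$, the agent plays $b$ bits. After each bit, with probability $1/2$ the episode moves to an absorbing state that pays $0$. Otherwise the next observation consists of $y$ and the bits played so far. An episode that survives with string $s$ enters the lock with $E=E_s$.

Let $\mathcal M$ contain all choices of $f,\kappa,g_1,\dots,g_\ell$. Let $\Pi$ contain, for each $(f,\kappa)$, the policy that plays the string $s$ with $f(y)\in E_s$ and then plays $\kappa$. The horizon and class sizes are bounded as claimed.

After $i$ bits there are $2^iF$ surviving observations, each reached with probability at most $2^{-i}/F$, and one absorbing observation. Each lock layer has three blocks, each with a fixed observation distribution. So every model is $3$-coverable.

**The bound.** Every policy enters with probability exactly $p$, so $V^\star=p$. Let $Z_j$ count the entering episodes of agent $j$ that are not hits. A policy's value is at most its probability of a hit, which is the same for all agents. Hence $\mathbb E_1R_j^T\ge\mathbb E_1Z_j$ and $\mathbb E_1R^T\ge\sum_j\mathbb E_1Z_j$.

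Put $m=\lfloor2pT+\ln(16N)\rfloor$. Since $p\le1/8$, we have $mp\le2+\frac18\ln(16N)\le k/(2\mathrm e)$.

Each $n_j$ is Binomial$(T,p)$, so $\mathbb E_0\exp(n_j-2pT)\le1$. Markov's inequality and the collision bound give $\mathbb P_0(\mathcal E_m)\ge7/8$. Also $\mathbb E_0n_j^2\le2(pT)^2$, because $pT\ge1$. By Cauchy–Schwarz,
$$\mathbb E_0[n_j\mathbb 1_{\mathcal E_m}]\ge pT-\sqrt{2(pT)^2/8}=pT/2.$$

Given $\tau\in\mathcal E_m$, a fixed entering episode is not a hit and $\mathcal W$ holds with probability at least $7/8-p\ge3/4$, by Lemma 8(b). Lemma 8(a) then gives
$$\mathbb E_1Z_j\ge\frac{15}{16}\cdot\frac34\cdot\frac{pT}2\ge\frac{\sqrt T}6.$$
This bounds the average of $\mathcal R$ over the instances drawn under $\mathbb P_1$, so some instance has $\mathcal R\ge\sqrt T/6$. ∎
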